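# On the Power of Barely Aligned Pre-training against Arbitrary Weak Supervisors

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-training is thought to enable weak-to-strong generalization (W2SG) by placing the student close to the ground truth. We show that any nonzero alignment is enough, provided the pre-training error is unsystematic, as it is for PCA. We allow a multi-index ground truth in $d$ dimensions, any unknown input distribution with concentrated quadratic forms, and arbitrary bounded weak labels. From $O(d)$ weak labels, our student computes features that exhaust the supervisor: up to $\varepsilon$ in distribution, the true index equals the student's index plus Gaussian noise independent of the weak label. Consequently, the student's gain equals its misfit without any convexity, and it recovers the true direction from a broad class of systematically wrong supervisors. The same checkpoint reduces agnostic learning of multi-index models to $O(d)$ samples and $O(d^2)$ time, although its statistical query complexity without a checkpoint is $d^{\mathrm{poly}(1/\varepsilon)}$. We also prove three statistical query lower bounds. Pre-training below the spectral threshold does not suffice. An arbitrarily close warm start with systematic error does not suffice. For Gaussian inputs, our dependence on the alignment is optimal.

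## 1 Introduction

Aligning a superhuman model requires learning from supervisors whose mistakes are systematic and unknown. Burns et al. (2024) observed that a pre-trained model fine-tuned on a weaker model's labels can outperform that model. They named this weak-to-strong generalization.

Yao et al. (2026) proposed a geometric explanation. In their single-index model, PCA pre-training puts the student in a locally strongly convex region around the truth, and gradient descent stays there if the supervisor's bias is small. In their worked examples this region has a radius of $0.6^\circ$ to $6.1^\circ$. The supervisor must have the same form as the truth, and the bound has an error floor that grows with its bias. The case that motivates alignment, in which pre-training is imprecise and the supervisor's errors are not understood, remains open:

> *How much pre-training does an efficient student need in order to surpass an arbitrary weak supervisor?*

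We prove that any constant alignment suffices. A checkpoint $89^\circ$ from the truth is enough if its error points in a random direction. Against a supervisor that shares its error, a checkpoint $1^\circ$ from the truth can be of no help.

The reason is that the supervisor cannot see a random direction. We construct statistics of the weak labels that take almost the same values at the checkpoint as at its noiseless part. The student can therefore examine the supervisor along the true direction without knowing that direction. It then uses the resulting gradients to decide which part of the checkpoint to keep.

Our main result is Theorem 3.3. Section 4 derives guarantees for W2SG and agnostic learning from it. Together with the lower bounds in Theorem 3.2, it gives a sharp phase transition along pre-training. For suitable supervisors, the cost of W2SG falls from an arbitrarily large power of $d$ to $O(d)$ at the spectral threshold.

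## 2 Related Work

Charikar et al. (2024) proved that the gain of a student is at least its misfit when it fits the weak labels over a convex class containing the truth. Other guarantees use expansion (Lang et al., 2024) or random feature models (Medvedev et al., 2025). With feature learning, Yao et al. (2026) require a supervisor with small bias, and Awano and Suzuki (2026) require one whose neurons are all nearly aligned with the truth. We assume only that the weak labels are bounded.

A warm start is known to remove the search phase when labels come from a well-specified model. This holds for tensor PCA (Richard and Montanari, 2014), single-index models (Ben Arous et al., 2021), and PCA pre-training (Jones-McCormick et al., 2025). For arbitrary labels, Theorem 3.2(2) shows that a warm start alone does not suffice.

With arbitrary labels and Gaussian inputs, learning a halfspace to error $\mathrm{OPT}+\varepsilon$ takes time $d^{\mathrm{poly}(1/\varepsilon)}$ (Kalai et al., 2008), and statistical query algorithms need $d^{\Omega(1/\varepsilon^2)}$ (Diakonikolas et al., 2021). Recent robust algorithms for multi-index models accept a multiplicative loss in OPT (Diakonikolas et al., 2025, 2026). The closest result to ours is that of Diakonikolas et al. (2024). They obtain $\mathrm{OPT}+\varepsilon$ in time $\mathrm{poly}(d)2^{\mathrm{poly}(1/\varepsilon)}$ for Gaussian inputs, by querying labels at chosen points. We use random examples and one noisy checkpoint, and the input distribution may be non-Gaussian and unknown. Appendix A credits the techniques we borrow.

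## 3 Theoretical Insights

### 3.1 Problem Setting

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^2}$ for the norm of a random variable. The letter $g$ denotes an independent standard Gaussian scalar or vector.

**Data Distribution.** The input is $x\in\mathbb R^d$. The ground truth is $y_{\rm gt}=f(V^\top x)$, where $V\in\mathbb R^{d\times r}$ has orthonormal columns and $f:\mathbb R^r\to[-1,1]$. The number $r$ is fixed. When $r=1$ we write $V=v_*$.

**Model Entities.** The *weak supervisor* is any random variable $y\in[-1,1]$ jointly distributed with $x$. It may be chosen adversarially, with knowledge of $f$, $V$ and the algorithm. The *checkpoint* is a random matrix $U\in\mathbb R^{d\times r}$, which we decompose as
$$U=VB+Z,\qquad B=V^\top U.$$
We call $Z$ the pre-training error. The *strong student* receives $U$ and independent copies of $(x,y)$.

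**Population Risk and W2SG.** Let $\mathcal L(h)=\mathbb E(h-y_{\rm gt})^2$. The *gain* of a student $h$ is $\mathcal L(y)-\mathcal L(h)$, and its *misfit* is $\mathbb E(y-h)^2$. W2SG means that the gain is positive.

**Optimization Algorithm.** Start from $M_0=0$. In round $t=0,\dots,T-1$, set
$$\Pi_t=M_t(I+M_t)^{-1},\qquad W_t=\Pi_tU,\qquad M_{t+1}=M_t+A_tA_t^\top. \tag{1}$$
Return the matrix $W=W_t$ that minimizes $\|A_t^\top(U-W_t)\|_F$.

The columns of $A_t$, which we call *probes*, are defined through
$$F_c(w)=\mathbb E\exp\left(icy+iw^\top x+\tfrac12\|w\|^2\right).$$
For each $(a,b,c)$ in a finite grid $\mathcal G\subset\mathbb R^r\times\mathbb R^r\times\mathbb R$, estimate $\nabla F_c(W_ta+Ub)$ by its average over a fresh batch of $n_0$ samples. The probes are the real and imaginary parts of these estimates, together with the columns of $W_t$.

**Assumption 3.1.**

1. **Concentrated quadratic forms.** $\mathbb E(x^\top Ax-\operatorname{tr}A)^2\le K\|A\|_F^2$ for every symmetric $A$.
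2. **Nonzero alignment.** $\|U\|\le1$, and all singular values of $B$ are at least $\tau\in(0,1)$.
3. **Unsystematic error.** The law of $(x,y)$ is fixed before $U$ is drawn, and the samples are independent of $U$. For every orthogonal $O$ with $OV=V$, the matrices $OU$ and $U$ have the same law.

**Remark.** Condition (1) holds for independent standardized coordinates with bounded fourth moments, which includes the Boolean cube. It also holds for every isotropic law with a bounded Poincaré constant.

**Modeling Pre-training via PCA.** As in the experiments of Yao et al. (2026), let $v=\rho v_*+\sqrt{1-\rho^2}\,\xi$, where $\rho>0$ and $\xi$ is a uniform unit vector orthogonal to $v_*$. The *corpus* consists of $N=\alpha d$ samples from $\mathcal N(0,I+\lambda vv^\top)$. Let $U$ be the top eigenvector of their sample covariance, with a random sign.

The law of $U$ has the invariance in condition (3). Above the spectral threshold, that is, for $\alpha\lambda^2>1$, Paul (2007) proved that $(U^\top v)^2\to(\alpha\lambda^2-1)/(\alpha\lambda^2+\lambda)$. Invariance under rotations fixing $v$ gives $U^\top v_*=\rho\,U^\top v+o_{\mathbb P}(1)$. So condition (2) holds for some $\tau>0$ on an event of probability $1-o(1)$. Conditioning on this event preserves condition (3).

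### 3.2 The Failure of the Strong Student without Unsystematic Alignment

A *statistical query (SQ) student* with tolerance $\kappa$ receives expectations $\mathbb E\phi(x,y)$ up to adversarial errors of size $\kappa$. This corresponds to about $\kappa^{-2}$ samples. For labels $y=\pm1$, we allow every query with $\mathbb E[\phi(x,1)^2+\phi(x,-1)^2]\le2$. The student makes polynomially many queries, and its computation is otherwise unlimited. The *error* of a classifier is its probability of disagreeing with $y_{\rm gt}$.

**Theorem 3.2** (Proved in Appendix B.5)**.** *Let $x\sim\mathcal N(0,I)$ and $y_{\rm gt}=\operatorname{sign}(v_*^\top x)$. Fix an odd $k\ge3$ and $a>0$, and consider SQ students with tolerance $d^{-k/4+a}$.*

1. ***Insufficient pre-training.*** *Let $v_*$ be uniform, let $\alpha\lambda^2<1$, and give the student the entire corpus. There is a supervisor whose error is a constant below $1/2$, for which every such student has error $1/2-o(1)$.*
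2. ***Systematic warm start.*** *Fix $\theta\in(0,\pi/2)$ and a unit vector $e$ known to the student. Let $v_*$ be uniform among the unit vectors at angle $\theta$ from $e$. There is a supervisor whose error is a constant below $\theta/\pi$, for which every such student has error at least $\theta/\pi-o(1)$.*

*Both conclusions hold with probability $1-o(1)$.*

The concept here is a halfspace, which can be learned from scratch with $O(d)$ true labels. The obstruction is therefore specific to weak supervision. In the second case the student cannot improve on its initialization, although the supervisor is better than that initialization.

### 3.3 The Blessing of Pre-training under Arbitrary Supervision

Let $d_{\rm BL}$ be the largest difference in expectation over $1$-Lipschitz functions bounded by $1$.

**Theorem 3.3** (Proved in Appendices B.1 and B.2)**.** *For all $r,K,\tau$ and $\varepsilon>0$, there are $T,\mathcal G,C,d_0$, depending only on these four numbers, with the following property. Suppose that Assumption 3.1 holds and $d\ge d_0$. Algorithm (1) uses at most $Cd$ weak labels and $Cd^2$ arithmetic operations. For its output $W$, put*
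$$P=WB^{-1},\qquad S=(I-P^\top P)_+^{1/2},$$
*where $(\cdot)_+$ is the positive part. With probability at least $1-\varepsilon$,*
$$\|P^\top(V-P)\|\le\varepsilon,\qquad\|P^\top Z\|\le\varepsilon, \tag{2}$$
*and, over a fresh pair $(x,y)$,*
$$d_{\rm BL}\Big((y,\;P^\top x,\;V^\top x),\ \ (y,\;P^\top x,\;P^\top x+Sg)\Big)\le\varepsilon. \tag{3}$$

**Remark 1.** Under the second law in (3), the weak label and the true index are independent given the student's features. The student has absorbed what the supervisor knows about $V^\top x$, for all links $f$ at once.

**Remark 2.** The algorithm does not know $f$, $B$ or the input distribution. There is no condition on the information exponent, the curvature of the loss or the supervisor's bias.

The proof combines two facts. First, the Hessian of $F_c$ has bounded Frobenius norm. This forces all its gradients on a ball to be nearly orthogonal to the random matrix $Z$, so the filter $\Pi_t$ never admits the pre-training error. Second, a potential argument shows that, within a bounded number of rounds, the discarded part $U-W_t$ is nearly orthogonal to all probes. The function $F_c$ is then nearly constant along the discarded part. This is the Fourier form of (3).

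## 4 How Pre-training Enables W2SG

Corollaries 4.1–4.4 are proved in Appendix B.3. Each holds under Assumption 3.1, for every $\varepsilon>0$ and all large $d$, with probability at least $1-\varepsilon$. Each uses $O(d)$ weak labels and $O(d^2)$ operations.

### 4.1 Surpassing Every Supervisor

To predict $y_{\rm gt}$ from its features, the student in this subsection is given $f$ and $B$.

**Corollary 4.1** (Gain equals misfit)**.** *Let $f$ be Lipschitz and let $h(x)=\mathbb E_gf(P^\top x+Sg)$. For every supervisor,*
$$\big|\mathcal L(y)-\mathcal L(h)-\mathbb E(y-h)^2\big|\le\varepsilon.$$

For PCA, the limit of $|B|$ is determined by $\alpha,\lambda,\rho$. By (3), the two signs of $B$ give students whose correlations with $y$ approximate $\mathbb E\,yf(\pm v_*^\top x)$. The weak labels therefore select the sign whenever the supervisor favors the truth over its reflection by a constant.

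Using the checkpoint a second time makes the gain strictly positive. Let $r=1$ and $x\sim\mathcal N(0,I)$. Let $f$ be measurable and not almost everywhere constant, with orthonormal Hermite coefficients $f_j$. The best predictor based on a direction with squared correlation $q$ with $v_*$ has risk
$$\mathcal R(q)=\sum_{j\ge1}f_j^2(1-q^j).$$
Define $q_{\rm weak}\in[0,1]$ by $\mathcal R(q_{\rm weak})=\min\{\mathcal L(y),\mathcal R(0)\}$.

**Corollary 4.2** (Strict W2SG)**.** *In this setting, for every supervisor, the student attains risk at most $\mathcal R(q)+\varepsilon$, where*
$$\frac{q}{1-q}=\frac{q_{\rm weak}}{1-q_{\rm weak}}+\frac{\tau^2}{1-\tau^2}.$$
*In particular, every supervisor whose risk is bounded away from zero is surpassed by a constant.*

### 4.2 Recovering the Ground Truth

Say that a law on $[-1,1]\times\mathbb R$ has a *Gaussian component* if it is the law of $(Y,A'+\sigma g)$, for some $\sigma>0$ and some pair $(Y,A')$ independent of $g$.

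**Corollary 4.3** (Full recovery)**.** *Let $r=1$. Suppose that the law of $(y,v_*^\top x)$ lies in a fixed weakly closed set of laws, none of which has a Gaussian component. Then*
$$|W^\top v_*|\ge(1-\varepsilon)\|W\|>0.$$
*This applies in each of the following cases.*

1. *The link $f$ is a fixed nonconstant $\pm1$-valued step function, and $y_{\rm gt}\,\mathbb E[y\mid v_*^\top x]\ge\gamma$ almost surely, for a fixed $\gamma>0$.*
2. *The inputs are standard Gaussian, the law of $(y,v_*^\top x)$ does not depend on $d$, and $\mathbb E[y\mid v_*^\top x=\cdot\,]$ has no real-analytic version.*

Case (1) contains Massart noise, but requires the supervisor to beat chance only on average over each level set of the index. Case (2) contains a supervisor that follows the true halfspace with probability $0.01$ and a fixed non-parallel halfspace with probability $0.99$. The halfspace that best fits these weak labels is the wrong one, yet the student finds the true one.

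### 4.3 Agnostic Learning

**Corollary 4.4.** *Let $y$ and $f$ take values $\pm1$. Suppose that $\mathbb E|f(V^\top x)-\tilde f(V^\top x)|\le\varepsilon$ for some $L$-Lipschitz $\tilde f:\mathbb R^r\to[-1,1]$. Knowing $L$, but neither $f$ nor $B$, the student outputs a classifier $h$ with*
$$\mathbb P(h(x)\ne y)\le\mathbb P(f(V^\top x)\ne y)+\varepsilon.$$

If the checkpoint is aligned with a best-fitting concept, this is error $\mathrm{OPT}+\varepsilon$. For Gaussian inputs, the corollary covers every Boolean function of a fixed number of halfspaces.

### 4.4 W2SG across the Whole of Pre-training

Both supervisors of Theorem 3.2 satisfy Corollary 4.3(2), as we check in Appendix B.5. They beat chance, so the weak labels also determine the orientation of $W$. Hence, as soon as $\alpha\lambda^2>1$, both yield error $\varepsilon$ from $O(d)$ weak labels. For $\alpha\lambda^2<1$, the first leaves an SQ student at chance unless $\kappa^{-2}\ge d^{k/2-o(1)}$.

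Our last theorem covers vanishing alignment. For $\|p\|\le1$, write $f_p(x)=\mathbb E_gf(p^\top x+\sqrt{1-\|p\|^2}\,g)$.

**Theorem 4.5** (Proved in Appendices B.4 and B.5)**.** *Let $r=1$ and $x\sim\mathcal N(0,I)$, and let Assumption 3.1 hold with $\tau\le|B|\le2\tau$. Here $\tau$ may depend on $d$.*

1. *Let $k\ge1$, $\varepsilon\le1/3$ and $\Lambda=\lceil6^k/\varepsilon\rceil$, and suppose that $\tau^4d\ge\Lambda^{14}$. With polynomial probes, Algorithm (1) uses*
$$O\big(\Lambda^7\,d\,\tau^{-2(k-1)}\big)$$
*weak labels. With probability at least $1-\varepsilon$, its filter $\Pi$ and the vector $p=\Pi v_*$ satisfy $\|\Pi U/B-p\|\le\varepsilon$. Moreover, for every link $f$, with $\varepsilon_f=\varepsilon+2(\sum_{j>k}f_j^2)^{1/2}$,*
$$|\mathbb E\,y(f_{v_*}-f_p)|\le\varepsilon_f,\qquad\mathcal L(y)-\mathcal L(f_p)\ge\mathbb E(y-f_p)^2-2\varepsilon_f.$$
2. *Let $v_*$ be uniform, $\|U\|=1$ and $B=\tau=d^{-\zeta}$, where $0<\zeta<1/4$. Take the concept and supervisor of Theorem 3.2(1), and give the student only $U$. For a small constant $c$, tolerance $c\,\tau^{k-1}/\sqrt d$ suffices to beat chance by a constant, with probability at least $2/3$. For any $a>0$, every SQ student with tolerance $d^a\tau^{k-1}/\sqrt d$ has error $1/2-o(1)$ with probability $1-o(1)$.*

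Polynomial regression of degree $k$ uses about $d^k$ samples. Pre-training replaces all but one of these factors of $d$ by $\tau^{-2}$, and for odd $k$ this is optimal in the SQ model up to $d^{o(1)}$.

## 5 Conclusion

The decisive property of a checkpoint is that its error is unrelated to the supervisor. Given that property, any constant alignment lets an efficient student absorb what an arbitrary supervisor knows, and often recover the truth completely. Without it, even a very close initialization can fail.

## Impact Statement

This work is theoretical. Its guarantees require the supervisor to be independent of the student's pre-training error, so they should not be assumed for models that share training data.

## Limitations

Our student is a new algorithm, and we make no claim about plain gradient descent. The constants in Theorem 3.3 are large and not explicit. Corollaries 4.1 and 4.2 need $f$ and $B$.

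The fine-tuning distribution must not depend on the pre-training error. In the PCA example it may carry the spike, as in Yao et al. (2026), when $\rho=1$. We do not cover that choice when $\rho<1$.

The lower bounds concern SQ students with random inputs. Sample-based methods can improve on the exponent in Theorem 4.5 in well-specified models (Jones-McCormick et al., 2025).

# Appendix

## A More Related Work and Discussion

The factor $e^{\|w\|^2/2}$ in $F_c$ is the classical correction for Gaussian measurement error (Stefanski, 1989). The gradients of $F_c$ are labeled versions of the vectors used in non-Gaussian component analysis (Blanchard et al., 2006). Gradient outer products and iterative subspace estimation appear in Hristache et al. (2001) and Diakonikolas et al. (2024, 2025). Independent, barely accurate predictions have been used to bypass hardness for Max-Cut (Cohen-Addad et al., 2024).

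Lemma B.2 is a uniform relative of the theorem that most projections are Gaussian (Diaconis and Freedman, 1984). Its covering step adapts the Gaussian shift proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). The lower bounds use pairwise correlations and moment matching (Feldman et al., 2017; Diakonikolas et al., 2017, 2021), and a conditioned second moment as in Perry et al. (2018).

## B Theoretical Appendix

### B.1 Two Lemmas

**Lemma B.1.** *For any probes in (1),*
$$\sum_{t<T}\|A_t^\top(U-W_t)\|_F^2\le\Big(1+\max_t\|A_t\|^2\Big)\operatorname{tr}(U^\top\Pi_TU),$$
$$\|\Pi_tZ\|_F^2\le\operatorname{tr}(Z^\top\Pi_tZ)\le\sum_{s<t}\|A_s^\top Z\|_F^2.$$

*Proof.* Put $Q_t=I-\Pi_t=(I+M_t)^{-1}$. The Woodbury identity gives
$$\Pi_{t+1}-\Pi_t=Q_tA_t(I+A_t^\top Q_tA_t)^{-1}A_t^\top Q_t\succeq\frac{Q_tA_tA_t^\top Q_t}{1+\|A_t\|^2}.$$
Multiply by $U^\top$ on the left and $U$ on the right, take traces, and sum over $t$. The second claim follows from $\Pi_t^2\preceq\Pi_t\preceq M_t$. ∎

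Assumption 3.1(1) gives $\mathbb E(e^\top x)^2\le1+\sqrt K$ for every unit vector $e$. By duality, every complex random variable $\varphi$ satisfies
$$\|\mathbb E\,\varphi x\|\le(1+\sqrt K)^{1/2}\|\varphi\|_{L^2},\qquad\|\mathbb E\,\varphi(xx^\top-I)\|_F\le\sqrt K\|\varphi\|_{L^2}. \tag{4}$$
Let $\psi_w$ be the exponential in the definition of $F_c$. Then
$$\nabla F_c=\mathbb E\,\psi_w(ix+w),\qquad\nabla^2F_c=\mathbb E\,\psi_w\big(I-xx^\top+ixw^\top+iwx^\top+ww^\top\big).$$
Since $|y|\le1$, it follows from (4) that
$$|F_c|,\ |\partial_cF_c|,\ \|\nabla F_c\|,\ \|\partial_c\nabla F_c\|,\ \|\nabla^2F_c\|_F\ \le\ C_K(1+\|w\|)^2e^{\|w\|^2/2}. \tag{5}$$

**Lemma B.2.** *Fix $c$ and $R$. If $z$ is uniform on the unit sphere of $V^\perp$, then*
$$\sup_{\|w\|\le R}|z^\top\nabla F_c(w)|\to0$$
*in probability as $d\to\infty$, uniformly over all laws of $(x,y)$ satisfying Assumption 3.1(1).*

*Proof.* Write $F=F_c$. Fix $\delta>0$ and a large constant $s$. Put $\nu=s^2/d$ and let $\xi\sim\mathcal N(0,\nu I)$.

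*Step 1: a random shift barely changes the gradient.* A Gaussian integral gives
$$\mathbb E_\xi\psi_{w+\xi}=\psi_w\,m(x),\qquad m(x)=(1-\nu)^{-d/2}\exp\left(\frac{\nu(\|w\|^2+2iw^\top x-\|x\|^2)}{2(1-\nu)}\right).$$
Differentiating in $w$,
$$\mathbb E_\xi\nabla F(w+\xi)=\mathbb E\left[\psi_w\frac{m(x)}{1-\nu}(ix+w)\right].$$
For $\|w\|\le R$ and large $d$, the function $m$ is bounded by a constant depending on $s$ and $R$. It tends to $1$ in probability, because $\mathbb E(\|x\|^2-d)^2\le Kd$ and $\mathbb E(w^\top x)^2$ is bounded. By (4), $\|\mathbb E_\xi\nabla F(w+\xi)-\nabla F(w)\|\to0$.

The Gaussian Poincaré inequality and (5) give
$$\mathbb E_\xi\|\nabla F(w+\xi)-\mathbb E_\xi\nabla F(w+\xi)\|^2\le\nu\,\mathbb E_\xi\|\nabla^2F(w+\xi)\|_F^2=O_{K,R,s}(1/d).$$
Both estimates are uniform in $w$ and in the law of $(x,y)$. So, for large $d$ and every $\|w\|\le R$,
$$\mathbb P_\xi\big(\|\nabla F(w+\xi)-\nabla F(w)\|<\delta/2\big)\ge1/2. \tag{6}$$

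*Step 2: the gradients have a small net.* Let $w_1,\dots,w_J$ be points of the ball whose gradients are pairwise at least $\delta$ apart. The sets $E_j=\{w:\|\nabla F(w)-\nabla F(w_j)\|<\delta/2\}$ are disjoint. Write $\mu_w=\mathcal N(w,\nu I)$. By (6) and Cauchy–Schwarz,
$$\tfrac14\le\mu_{w_j}(E_j)^2\le\mu_0(E_j)\int\left(\frac{d\mu_{w_j}}{d\mu_0}\right)^2d\mu_0\le\mu_0(E_j)\,e^{R^2d/s^2}.$$
Hence $J\le4e^{R^2d/s^2}$. A maximal such family gives a $\delta$-net of the gradients on the ball.

*Step 3: union bound.* By (5), these gradients have norm at most a constant $C_R$ that does not depend on $s$. Concentration on the sphere gives
$$\mathbb P(|z^\top\nabla F(w_j)|>\delta)\le4e^{-(d-r)\delta^2/(4C_R^2)}.$$
Choose $s$ so that $R^2/s^2<\delta^2/(8C_R^2)$. Then the supremum is at most $2\delta$ with probability tending to one. ∎

### B.2 Proof of Theorem 3.3

**Choice of constants.** We have $\|W\|\le1$, $\|P\|\le1/\tau$ and $\|S\|\le1$. So both laws in (3) have second moments bounded in terms of $r,K,\tau$, and such laws form a weakly compact set. Since characteristic functions determine laws, there are $\Theta$ and $\delta_0>0$ such that (3) holds whenever the two characteristic functions differ by at most $\delta_0$ on $\|a\|,\|b\|,|c|\le\Theta$.

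Put $R=4\Theta/\tau$ and
$$\mathcal D=\{(a,b,c):\|a\|,\|b\|\le2\Theta/\tau,\ |c|\le\Theta\}.$$
Let $\mathcal G$ be a $\delta$-net of $\mathcal D$, where $\delta\le1$ is chosen at the end. Implicit constants below depend only on $r,K,\tau,\Theta$. By (5), $F_c$ and $\nabla F_c$ are $O(1)$-bounded and $O(1)$-Lipschitz in $(c,w)$ on $\|w\|\le R$.

**Sampling.** Condition on $U$ and on the earlier rounds. The error $E$ of each estimated gradient satisfies
$$\mathbb E\|E\|^2=O(d/n_0),\qquad\mathbb E\|Z^\top E\|^2=O(1/n_0). \tag{7}$$
If all these errors are at most $\delta$, then $\|A_t\|^2\le D$ for some $D=O(|\mathcal G|)$. Take $T=\lceil r(1+D)/\delta^2\rceil$. Then take $n_0=C_0d$, with $C_0$ so large that, by Markov's inequality, all $T|\mathcal G|$ errors are at most $\delta$ with probability at least $1-\varepsilon/2$. We work on this event.

The algorithm uses $TC_0d$ labels. Each costs a constant multiple of $d$ operations, and the matrices $M_t$ have bounded rank. This gives the stated running time.

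**The discarded part does not affect $F_c$.** Since $\operatorname{tr}(U^\top\Pi_TU)\le r$, Lemma B.1 shows that the returned round satisfies $\|A_t^\top(U-W)\|_F\le\delta$. Hence
$$\|W^\top(U-W)\|\le\delta. \tag{8}$$
It also follows that $\|(U-W)^\top\nabla F_c(Wa+Ub)\|=O(\delta)$ on $\mathcal G$, and therefore on $\mathcal D$. Integrate along the path $s\mapsto W(a+(1-s)b)+sUb$ for $0\le s\le1$. For $\|a\|,\|b\|\le\Theta/\tau$ and $|c|\le\Theta$, this gives
$$|F_c(Wa+Ub)-F_c(Wa+Wb)|=O(\delta). \tag{9}$$

**The pre-training error is invisible.** Each column of $Z$ has norm at most $1$ and a uniform direction in $V^\perp$. By Lemma B.2,
$$\sup_{\|w\|\le R}\|Z^\top\nabla F_c(w)\|=o_{\mathbb P}(1) \tag{10}$$
for each of the finitely many values of $c$ in the grid. The supremum covers points chosen adaptively from $U$. Integrating (10) from $Wa+VBb$ to $Wa+Ub$, and using Lipschitz continuity in $c$, we get
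$$|F_c(Wa+Ub)-F_c(Wa+VBb)|\le O(\delta)+o_{\mathbb P}(1) \tag{11}$$
uniformly over the range of (9).

Put $\ell_t=\|\Pi_tZ\|_F$. By (7) and (10), every gradient probe has inner product $o_{\mathbb P}(1)$ with each column of $Z$. The other probes satisfy $\|W_s^\top Z\|_F=\|U^\top\Pi_sZ\|_F\le\ell_s$. Lemma B.1 therefore gives
$$\ell_t^2\le\sum_{s<t}\big(\ell_s^2+o_{\mathbb P}(1)\big).$$
Since $\ell_0=0$ and $T$ does not depend on $d$, all $\ell_t$ are $o_{\mathbb P}(1)$. Thus $\|W^\top Z\|=o_{\mathbb P}(1)$. Now
$$P^\top(V-P)=B^{-\top}\big[W^\top(U-W)-W^\top Z\big]B^{-1}.$$
By (8), this matrix and $P^\top Z$ have norm $O(\delta)+o_{\mathbb P}(1)$.

**Characteristic functions.** At $(c,a,b)$, the characteristic functions of the two laws in (3) are
$$F_c(Pa+Vb)\,e^{-\|Pa+Vb\|^2/2}\quad\text{and}\quad F_c(Pa+Pb)\,e^{-\|Pa+Pb\|^2/2-\|Sb\|^2/2}.$$
Apply (9) and (11) to $B^{-1}a$ and $B^{-1}b$. The two values of $F_c$ then differ by $O(\delta)+o_{\mathbb P}(1)$.

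For the exponents, put $Q=V-P$. We have $Q^\top Q=I-P^\top P-P^\top Q-Q^\top P$ and $Q^\top Q\succeq0$, so $\|S^2-Q^\top Q\|\le4\|P^\top Q\|$. Also,
$$\|Pa+Vb\|^2=\|Pa+Pb\|^2+2(a+b)^\top P^\top Qb+\|Qb\|^2.$$
The exponents therefore differ by $O(\|P^\top Q\|)$. Choosing first $\delta$ small and then $d_0$ large proves (2) and (3). ∎

### B.3 Proofs of the Corollaries

We apply Theorem 3.3 with a small accuracy parameter $\varepsilon'$. In this subsection, $o(1)$ denotes a term that tends to zero with $\varepsilon'$, uniformly over supervisors.

*Proof of Corollary 4.1.* We have the identity
$$\mathcal L(y)-\mathcal L(h)-\mathbb E(y-h)^2=2\,\mathbb E\big[(y-h)(h-f(V^\top x))\big]. \tag{12}$$
The integrand is a bounded Lipschitz function of $(y,P^\top x,V^\top x)$. Under the second law in (3) its mean is zero, as averaging over $g$ shows. ∎

*Proof of Corollary 4.2.* Approximating $f$ in Gaussian $L^2$ changes all risks, and the function $\mathcal R$, by a uniformly small amount. Since $\mathcal R$ is continuous and strictly decreasing, we may assume that $f$ is Lipschitz.

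Suppose that a vector $p$ satisfies $p^\top(v_*-p)=o(1)$. Then $\|v_*-p\|^2=1-\|p\|^2+o(1)$. Because the inputs are Gaussian, the predictor $\mathbb E_gf(p^\top x+(1-\|p\|^2)_+^{1/2}g)$ has risk $\mathcal R(\min\{\|p\|^2,1\})+o(1)$.

By (2), this applies to $P$. Corollary 4.1 then gives $S^2\le1-q_{\rm weak}+o(1)$.

Put $\sigma^2=\|Z/B\|^2=\|U\|^2/B^2-1\le(1-\tau^2)/\tau^2$. Let $\beta=S^2/(S^2+\sigma^2)$, with $0/0=0$, and define
$$p=P+\beta(U/B-P)=P+\beta(v_*-P)+\beta Z/B.$$
By (2), the vectors $P$, $v_*-P$ and $Z/B$ are pairwise orthogonal up to $o(1)$. Hence
$$p^\top(v_*-p)=\beta(1-\beta)S^2-\beta^2\sigma^2+o(1)=o(1),$$
$$\|v_*-p\|^2=\frac{S^2\sigma^2}{S^2+\sigma^2}+o(1)\le1-q+o(1).$$
The predictor built from $p$ has the claimed risk. ∎

*Proof of Corollary 4.3.* We claim that (3) forces $S=o(1)$. Otherwise, there is a sequence of instances with $\varepsilon'\to0$ and $S\to\sigma>0$. By tightness, $(y,P^\top x,v_*^\top x)$ converges in law along a subsequence to some $(Y,A',A)$. The law of $(Y,A)$ lies in the given closed set. By (3), it is also the law of $(Y,A'+\sigma g)$, a contradiction.

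Thus $\|P\|\ge1-o(1)$. By (2), $P^\top v_*/\|P\|\ge\|P\|-\varepsilon'/\|P\|\ge1-o(1)$. Since $W=BP$, the conclusion follows.

For the two cases, suppose that $(Y,A)$ has a Gaussian component, and let $\varphi_\sigma$ be the density of $\sigma g$. Then $A$ has a positive density, and
$$\mathbb E[Y\mid A=a]=\frac{\mathbb E\,Y\varphi_\sigma(a-A')}{\mathbb E\,\varphi_\sigma(a-A')}$$
is real-analytic. This settles case (2).

In case (1), consider the laws for which $\mathbb E[(Yf(A)-\gamma)\psi(A)]\ge0$ for every continuous $\psi\ge0$ with compact support avoiding the jumps of $f$. This set is weakly closed. If one of its members had a Gaussian component, its continuous regression function would be at least $\gamma$ on one side of a jump and at most $-\gamma$ on the other. This is impossible. ∎

*Proof of Corollary 4.4.* Let $\tilde h(x)=\mathbb E_g\tilde f(P^\top x+Sg)$. By (3),
$$\mathbb E\,y\tilde h\ge\mathbb E\,yf(V^\top x)-\varepsilon-o(1).$$
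The function $\tilde h$ is a $[-1,1]$-valued, $(L/\tau)$-Lipschitz function of $W^\top x\in\mathbb R^r$, and $\mathbb E\|W^\top x\|^2\le r(1+\sqrt K)$. Discretizing on a large ball gives a finite family of $[-1,1]$-valued step functions on $\mathbb R^r$, independent of $d$, that approximates every such function within $\varepsilon/4$ in $L^1$.

Each member $\psi$ equals $\frac12\int_{-1}^1\operatorname{sign}(\psi-s)\,ds$. So one of its finitely many threshold classifiers correlates with $y$ at least as well as $\psi$ does. A constant number of further samples selects a classifier whose correlation is within $\varepsilon/4$ of the best of these. The total loss in correlation is at most $2\varepsilon$, so the loss in error is at most $\varepsilon$. ∎

### B.4 Proof of Theorem 4.5(1)

**Probes.** Let $H_j(x)$ be the normalized Hermite tensor, so that $\mathbb E\langle H_j,A\rangle^2\le\|A\|_F^2$, with equality for symmetric $A$. Put $T_j=\mathbb E\,yH_j(x)$. Bessel's inequality gives $\sum_j\|T_j\|_F^2\le1$. Square brackets denote contraction with the listed vectors, and exponents denote repetition. Let $G_j(w)=T_j[w^j]$. Mehler's formula gives
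$$\mathbb E\,yf_p=\sum_jf_jG_j(p),\qquad\mathbb E\,f_pf_{p'}=\sum_jf_j^2(p^\top p')^j. \tag{13}$$

Run (1) on $u=U/\tau$. Write $u=u_0+z$, where $u_0=Bv_*/\tau$. Then $1\le\|u_0\|\le2$ and $\|z\|\le\|u\|\le1/\tau$. With $w=\Pi_tu$, the $k$ probes are the batch averages that estimate
$$a_j=\sum_{i=0}^{j-1}T_j[u^i,w^{j-1-i}]\in\mathbb R^d,\qquad1\le j\le k.$$
By telescoping,
$$a_j^\top(u-w)=G_j(u)-G_j(w). \tag{14}$$
Write $A_t=\bar A_t+E_t$, where $\bar A_t$ has columns $a_j$. Use $T=36\Lambda^2$ rounds and batches of size $n_0=\lceil576\Lambda^5d\tau^{-2(k-1)}\rceil$.

**The good event.** Along any unit vector, the one-sample estimate of $a_j$ has second moment at most $k^2\tau^{-2(k-1)}$. Put
$$\Delta^2=\sum_t\big(\|E_t\|_F^2+\|E_t^\top z\|^2\big).$$
Since $\|z\|^2\le d$, we have $\mathbb E\Delta^2\le2Tk^3d\tau^{-2(k-1)}/n_0$. As $k^3\le6^k/4$, Markov's inequality gives $\Delta\le1/(4\Lambda)$ with probability at least $1-\varepsilon/2$.

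For a random vector $z$ with an independent copy $z'$, and a symmetric tensor $A$ of order at least $i$, Cauchy–Schwarz gives
$$\mathbb E\|A[z^i]\|_F^2\le\|A\|_F^2\,\|\mathbb Ez^{\otimes2i}\|_F=\|A\|_F^2\,\big(\mathbb E(z^\top z')^{2i}\big)^{1/2}. \tag{15}$$
For our $z$ and $i\le k$, the last factor is at most $\omega^i$, where $\omega=\tau^{-2}\sqrt{2k/(d-1)}$. The hypothesis $\tau^4d\ge\Lambda^{14}$ gives $\omega\le\varepsilon/(2k\Lambda^6)$. Put
$$\eta=\max_{1\le i\le j\le k}\|T_j[z^i]\|_F.$$
Then $\mathbb E\eta^2\le k\omega$, so $\eta\le\Lambda^{-3}$ with probability at least $1-\varepsilon/2$. We work on both events.

**The filter rejects $z$.** We show by induction that $z^\top\Pi_tz\le\Lambda^{-2}$ for all $t\le T$. While this holds, $\|w\|\le3$. Expanding $u=u_0+z$ in each slot gives $\|a_j\|\le j3^{j-1}$ and $|z^\top a_j|\le\eta j3^{j-1}$. Hence
$$\|\bar A_t\|_F\le6^k/4,\qquad\|\bar A_t^\top z\|\le\eta\,6^k/4.$$
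Lemma B.1 completes the induction:
$$z^\top\Pi_{t+1}z\le\frac{2T\eta^236^k}{16}+2\Delta^2\le\frac{4.5\varepsilon^2+1/8}{\Lambda^2}\le\Lambda^{-2}.$$
In particular, $\|\Pi U/B-\Pi v_*\|\le\|\Pi z\|\le\varepsilon$.

**Conclusion.** We have $u^\top\Pi_Tu\le9$ and $1+\|A_t\|^2\le36^k/4$. By Lemma B.1, the returned round satisfies $\|A_t^\top(u-w)\|\le\varepsilon/4$. Also, $\|E_t^\top(u-w)\|\le6\Delta\le\varepsilon/4$. So, by (14), the vector $G=(G_1,\dots,G_k)$ satisfies $\|G(u)-G(w)\|\le\varepsilon/2$.

Expanding in each slot once more,
$$\|G(u)-G(u_0)\|\le6^k\eta\le\varepsilon/4,\qquad\|G(w)-G(\Pi u_0)\|\le6^k\|\Pi z\|/4\le\varepsilon/4.$$
Thus $\|G(u_0)-G(\Pi u_0)\|\le\varepsilon$. Each $G_j$ is homogeneous and $\|u_0\|\ge1$, so $\|G(v_*)-G(p)\|\le\varepsilon$.

By (13) and Cauchy–Schwarz, $|\mathbb E\,y(f_{v_*}-f_p)|\le\varepsilon_f$. Finally, $\Pi^2\preceq\Pi$ gives $p^\top v_*\ge\|p\|^2$, so $\mathbb E f_p(f_{v_*}-f_p)\ge0$ by (13). The bound on the gain now follows from (12). ∎

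### B.5 Proofs of Theorem 3.2 and Theorem 4.5(2)

**A step function.** The Hobby–Rice theorem (1965) states that, for any $n$ integrable functions on an interval, some $\pm1$-valued step function with at most $n$ sign changes is orthogonal to all of them. Apply it on $(0,\infty)$, with the Gaussian weight, to the $n=(k-1)/2$ functions $s,s^3,\dots,s^{k-2}$. Extend the result to an odd function $\chi$. Its Hermite coefficients $\chi_j$ vanish for $j<k$.

The function $\chi$ has at most $k$ sign changes. The polynomial with exactly these roots has nonzero inner product with $\chi$, so $\chi_k\ne0$.

Suppose that $\chi$ has $m\le n$ sign changes on $(0,\infty)$. Some nonzero combination of the first $m+1$ functions in the list $1,s,s^3,\dots$ vanishes at these points. By Descartes' rule, these roots are simple and there are no other positive roots. The combination is therefore not orthogonal to $\chi$ on $(0,\infty)$, and only its constant term can contribute. After changing the sign of $\chi$ if necessary, we get
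$$c_k:=\mathbb E\,\chi(g)\operatorname{sign}(g)>0.$$

**Lemma B.3.** *Let $t$ be a random variable and $x'$ an independent standard Gaussian vector. Let $\Phi(t,x')$ and $\Psi(t,g)$ have $L^2$ norm at most $1$. Suppose that each $\Psi(t,\cdot)$ is orthogonal to all polynomials of degree below $j$. Let $\xi,\xi'$ be i.i.d. unit vectors with $\mathbb P(|\xi^\top\xi'|>\omega)\le\delta$. Then*
$$\mathbb P_\xi\Big(\big|\mathbb E_{t,x'}\Phi(t,x')\Psi(t,\xi^\top x')\big|>2\omega^{j/2}\Big)\le2\sqrt{\delta/\omega^j}.$$

*Proof.* Write $\Psi_\xi=\Psi(t,\xi^\top x')$. Mehler's formula gives $|\langle\Psi_\xi,\Psi_{\xi'}\rangle|\le|\xi^\top\xi'|^j$. Let $\mathcal E$ be the event that $\langle\Phi,\Psi_\xi\rangle>2\omega^{j/2}$, and let $q$ be its probability. By Cauchy–Schwarz,
$$4\omega^jq^2\le\|\mathbb E_\xi\mathbf 1_{\mathcal E}\Psi_\xi\|_{L^2}^2\le\omega^jq^2+\delta.$$
The same argument applies to $-\Phi$. ∎

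**The common argument.** Write a query as $\phi_0(x)+y\phi_1(x)$, so that $\|\phi_1\|_{L^2}\le1$. In each case below we specify a *default answer* that depends only on the query and the student's initial information. We show that, given this information, the default is invalid with superpolynomially small probability. The oracle gives the default whenever it is valid.

Fix the student's random coins, and take a union bound over the queries it makes when it receives only defaults. With probability $1-o(1)$, all these defaults are valid. The output then equals a classifier determined by the coins and the initial information, and it remains to bound the accuracy of that classifier. We may assume that $a<1$.

**Proof of Theorem 3.2(1).** Take $y=\chi(v_*^\top x)$, which has error $(1-c_k)/2$. Put $\omega=d^{-1/2+a/k}$.

Write the corpus as the $N\times d$ matrix $\sqrt\lambda\,gv^\top+\Xi$, where $g\in\mathbb R^N$ and $\Xi$ are standard Gaussian. Reveal $\|g\|$ to the student as well. Fix $\beta\in(\alpha\lambda^2,1)$. With probability $1-o(1)$ we have $\lambda^2\|g\|^4/N\le\beta d$, and we condition on such a value of $\|g\|$.

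Let $D_v$ be the likelihood ratio of the corpus given $v$ with respect to pure noise, and let $\mathbb E_0$ denote expectation under pure noise. Independent uniform unit vectors $\hat g,\hat g'\in\mathbb R^N$ satisfy $\mathbb Ee^{s\hat g^\top\hat g'}\le e^{s^2/(2N)}$. Hence
$$\mathbb E_0D_vD_{v'}=\mathbb E\exp\big(\lambda\|g\|^2(\hat g^\top\hat g')(v^\top v')\big)\le e^{\beta d(v^\top v')^2/2}.$$
Let $D=\mathbb E_vD_v$. Under the true law of the corpus, $\mathbb P(D<\delta)\le\delta$ for every $\delta>0$. So two independent posterior draws $(v_*,v)$ and $(v_*',v')$ satisfy
$$\mathbb P(|v_*^\top v_*'|>\omega)\le\delta+\delta^{-1}\,\mathbb E_{\rm prior}\Big[e^{\beta d(v^\top v')^2/2}\,\mathbf 1\{|v_*^\top v_*'|>\omega\}\Big].$$

Under the prior, $v$ and $v_*$ are each uniform. Thus $\mathbb Ee^{sd(v^\top v')^2/2}\le(1-s)^{-1/2}$ for $0<s<1$, and the indicator has mean at most $2e^{-d\omega^2/2}$. Hölder's inequality with exponent $\beta^{-1/2}$ bounds the last expectation by $Ce^{-cd\omega^2}$. Take $\delta=e^{-cd\omega^2/2}$. By Markov's inequality, with probability $1-o(1)$ over the corpus, the posterior probability that $|v_*^\top v_*'|>\omega$ is at most $e^{-cd\omega^2/4}$.

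The default answer is $\mathbb E\phi_0$. Lemma B.3, applied to the posterior with $\Psi=\chi$ and $j=k$, shows that it is valid except with superpolynomially small probability. With $\Psi=\operatorname{sign}$ and $j=1$, the lemma shows that the resulting classifier has correlation $o(1)$ with the truth. ∎

**Proof of Theorem 3.2(2).** Write $v_*=e\cos\theta+\xi\sin\theta$, and put $t=e^\top x$ and $s=\xi^\top x$. For a small constant $\delta$, take
$$y=\operatorname{sign}(t)\,\mathbf 1\{|t|>\delta\}+\chi(s)\,\mathbf 1\{|t|\le\delta\}.$$
The classifier $\operatorname{sign}(t)$ has error $\theta/\pi$. As $t\to0$, we have $\mathbb E[(\chi(s)-\operatorname{sign}t)\,y_{\rm gt}\mid t]\to c_k$. So the supervisor has strictly smaller error when $\delta$ is small.

The default answer is $\mathbb E[\phi_0+\phi_1\operatorname{sign}(t)\mathbf 1\{|t|>\delta\}]$. The vector $\xi$ is uniform on the unit sphere of $e^\perp$. Lemma B.3 therefore applies with $\omega=d^{-1/2+a/k}$, $\Psi=\chi(s)\mathbf 1\{|t|\le\delta\}$ and $j=k$, and shows that the default is valid.

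Let $m(t)=\mathbb E[y_{\rm gt}\mid t]$, which has the sign of $t$. Apply the lemma with $\Psi=y_{\rm gt}-m(t)$ and $j=1$. The resulting classifier has correlation at most $\mathbb E|m(t)|+o(1)=1-2\theta/\pi+o(1)$ with the truth. ∎

**Both supervisors satisfy Corollary 4.3(2).** For the first, the regression function is the step function $\chi$. For the second, define the real-analytic functions
$$m_\pm(b)=\mathbb E\big[\operatorname{sign}(t)\mathbf 1\{|t|>\delta\}\pm\chi(+\infty)\mathbf 1\{|t|\le\delta\}\ \big|\ v_*^\top x=b\big].$$
The regression function equals $m_+$ for all large positive $b$ and $m_-$ for all large negative $b$. Since $m_+\ne m_-$, it has no real-analytic version.

**Proof of Theorem 4.5(2).** For the upper bound, query the coordinates of each $a_j$ from Appendix B.4 in an orthonormal basis containing $U$. After normalizing the queries, each coordinate has error at most $kc/\sqrt d$. Since $\tau\sqrt d\ge1$, both $\|E_t\|_F$ and $\|E_t^\top u\|$ are at most $k^{3/2}c$. Hence $\|E_t^\top z\|\le3k^{3/2}c$. For small $c$ we obtain $\Delta\le1/(4\Lambda)$, so the proof of part (1) applies. It gives
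$$\|p\|^k\ge|G_k(p)|\ge|\chi_k|-\varepsilon,\qquad p^\top v_*\ge\|p\|^2.$$
For a small constant $\varepsilon$, the direction of $\Pi U$ therefore has a positive constant correlation with $v_*$, and its halfspace beats chance.

For the lower bound, condition on $U$. Then $v_*=\tau U+\sqrt{1-\tau^2}\,\xi$, with $\xi$ uniform on the unit sphere of $U^\perp$. Two independent draws have overlap at most $\omega=2d^{-\zeta}$ in absolute value, except with superpolynomially small probability. Choose a constant $J>k$ such that $2\omega^{J/2}$ is below half the tolerance. By Lemma B.3, the Hermite components of $\chi$ of degree at least $J$ contribute at most this amount to a query, again except with superpolynomially small probability.

The remaining components contribute
$$X(v_*)=\sum_{k\le j<J}\chi_j\,\Phi_j[v_*^j],\qquad\Phi_j=\mathbb E\,\phi_1H_j.$$
The default answer is $\mathbb E\phi_0+\mathbb E[X\mid U]$. Because $\tau^2\ge d^{-1/2}$, each fixed $L^p$ norm of $v_*^\top v_*'$ is $O(\tau^2)$. By (15), $\mathbb E\|\nabla X(v_*)\|^2=O(\tau^{2(k-1)})$. The Poincaré inequality on the sphere then gives
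$$\operatorname{Var}(X\mid U)=O\big(\tau^{2(k-1)}/d\big).$$

A spherical harmonic $Y$ of degree $j$ satisfies $\|Y\|_{L^p}\le(p-1)^{j/2}\|Y\|_{L^2}$ for $p\ge2$ (Beckner, 1992). Since $X$ is a polynomial of bounded degree in $\xi$, it deviates from its mean by half the tolerance with probability $O_p(d^{-ap})$, for every $p$. So the default is valid except with superpolynomially small probability. Finally, Lemma B.3 with $\Psi=\operatorname{sign}$ and $j=1$ shows that the resulting classifier has error $1/2-o(1)$. ∎
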